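\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,top=3cm,left=2.7cm,right=2.7cm,bottom=3.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}[1][Proof]
  {\par\smallskip\textbf{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A Short Proof of the Step Size Threshold\\ for One-dimensional Degenerate Saddles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathrm{d}L_t=t^{-\gamma}f(L_t)\dd t+t^{-\gamma}\dd B_t$, where $\gamma\in(1/2,1]$ and $f(x)$ is of order $|x|^k$ near zero. Karatapanis showed that, for $k>1$, the event $\{L_t\to0\}$ has positive probability exactly when $\gamma>\frac12+\frac1{2k}$. He also treated $k=1$ and the discrete recursion with bounded martingale noise. We give short proofs of these theorems. Non-convergence comes from L\'evy's zero-one law, and convergence from a second moment bound for a single martingale. The proofs apply directly to a general $f$, handle $k=1$ and $k>1$ together, and also decide the discrete model at the critical exponent.
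\end{abstract}

\section{Introduction}

Consider the stochastic approximation
\begin{equation}\label{eq:SA}
X_{n+1}-X_n=\frac{f(X_n)}{n^\gamma}+\frac{Y_{n+1}}{n^\gamma},\qquad \gamma\in(1/2,1],
\end{equation}
where $f:\mathbb{R}\to\mathbb{R}$ is Borel and the $Y_n$ are martingale differences. For $f=-V'$ this is stochastic gradient descent on the potential $V$. If $f$ vanishes at the origin and is positive on both sides of it, then the origin is a degenerate saddle, attracting from the left and repelling to the right. The question is whether $X_n$ can converge to it.

For urn processes, where $\gamma=1$, this was asked by Hill, Lane and Sudderth~\cite{HLS80}. Pemantle~\cite{Pem91} found that the answer depends on whether the slope on the attracting side is below or above $1/2$ in absolute value; see also~\cite{Ren10}. Karatapanis~\cite{Kar18} studied drifts of order $|x|^k$ and general $\gamma$, in continuous and discrete time, and identified the threshold
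\[
\tilde\gamma=\frac12+\frac1{2k}.
\]
His explanation is a comparison of two scales. The noise still to come after time $n$ has size $n^{-\beta}$, where from now on
\[
\beta=\gamma-\tfrac12\in(0,\tfrac12].
\]
For $k>1$ and $\gamma<1$, the noiseless system approaches zero like $n^{-(1-\gamma)/(k-1)}$. The two exponents agree at $\gamma=\tilde\gamma$.

The proof in~\cite{Kar18}, the only one we know for this range of $k$ and $\gamma$, first treats linear and higher order monomials by separate methods, and then reaches a general $f$ through comparison and coupling. For non-convergence it follows an escape in stages: the process comes near zero, crosses it, gains some distance, and stays away. The stages are joined by stopping times and conditional Borel--Cantelli arguments, and the discrete case uses a martingale law of the iterated logarithm. For convergence with $k>1$ it divides the process by the mean flow, and controls the resulting drift by pathwise comparisons and last exit times.

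We replace this by two observations.
\begin{enumerate}
\item If the drift is nonnegative and $X_n\to0$, then the remaining noise is eventually at most $-X_n$. By L\'evy's zero-one law, this forces $n^\beta X_n\to-\infty$. For $\gamma\le\tilde\gamma$ the drift of $n^\beta X_n$ is then nonnegative, so its martingale part tends to $-\infty$, which is impossible. No escape has to be constructed.
\item To the left of zero, regard the equation as linear with the random coefficient $f(X_n)/|X_n|$. Its integrating factor $\rho_n$ removes the drift exactly, so $\rho_nX_n$ is a martingale. For $\gamma>\tilde\gamma$ this martingale has small variance when started late. It can therefore stay near its starting point forever, while $\rho_n\to\infty$.
\end{enumerate}

The ingredients are classical. L\'evy's law is the usual last step in Pemantle's method for unstable equilibria (see \cite[Lemma~5 and Theorem~2]{Ren10}). Comparing the position with the tail of the noise on the event of convergence is an idea of the literature on traps, in particular~\cite{BD96}; see~\cite{RT23} for a recent account. Deterministic integrating factors are standard for linear drifts, as in~\cite{Fre65} and \cite[Section~3]{Kar18}. Our substitute for Gaussian tails in discrete time combines Kolmogorov's exponential bounds with the Paley--Zygmund argument.

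We use two sets of assumptions, in which $k\ge1$ and $c,\delta>0$ are constants.
\begin{itemize}
\item[(N)] $f\ge0$ on $(-\delta,\delta)$, $f(x)\ge c|x|^k$ on $(-\delta,0)$, and $\gamma\le\tilde\gamma$. If $k=\gamma=1$, we also require $c\ge1/2$.
\item[(C)] $f(x)\le c|x|^k$ on $(-\delta,0)$, and $f$ has a positive lower bound on each compact subset of $(-\delta,0)$. Either $\gamma>\tilde\gamma$, or $k=\gamma=1$ and $c<1/2$.
\end{itemize}

\subsection{Results for the continuous model}

Let $f$ be locally bounded, and let $B$ be a Brownian motion in a filtration $(\FF_t)$ satisfying the usual conditions. Let $(L_t)_{t\ge1}$ be a continuous adapted solution, with any initial value, of
\begin{equation}\label{eq:SDE}
\mathrm{d}L_t=\frac{f(L_t)}{t^\gamma}\dd t+\frac1{t^\gamma}\dd B_t,\qquad\gamma\in(1/2,1].
\end{equation}

\begin{thm}\label{thm:cN}
Under {\rm(N)}, $\PP(L_t\to0)=0$.
\end{thm}

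\begin{thm}\label{thm:cC}
Under {\rm(C)}, $\PP(L_t\to0)>0$.
\end{thm}

These contain both parts of Theorems~1.1 and~1.2 of~\cite{Kar18}. They also cover the linear cases $c=1/2$ and $\gamma<1$, which are stated there without proof. Part~2 of Theorem~1.2 in~\cite{Kar18} is printed with $\gamma<\tilde\gamma$; this is a misprint for $\gamma>\tilde\gamma$, the range treated in its Section~4.3.

\subsection{Results for the discrete model}

Here $(X_n)$ and $(Y_n)$ are adapted to a filtration $(\FF_n)$, and $\EE(Y_{n+1}|\FF_n)=0$. The letters $M$ and $l$ denote positive constants.

\begin{thm}\label{thm:dN}
Assume {\rm(N)}. Suppose that, for all $n$, $|Y_{n+1}|\le M$, $\EE(Y_{n+1}^2|\FF_n)\ge l$, and
\begin{equation}\label{eq:SAineq}
X_{n+1}-X_n\ge\frac{f(X_n)}{n^\gamma}+\frac{Y_{n+1}}{n^\gamma}.
\end{equation}
Then $\PP(X_n\to0)=0$.
\end{thm}

\begin{thm}\label{thm:dC}
Assume {\rm(C)}, and let $(X_n)$ satisfy \eqref{eq:SA} with $\EE(Y_{n+1}^2|\FF_n)\le M^2$. Suppose there is a compact interval $J\subset(-\delta,0)$ such that $\PP(X_n\in J)>0$ for infinitely many $n$. Then $\PP(X_n\to0)>0$.
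\end{thm}

Theorem~\ref{thm:dN} contains Theorem~1.3 of~\cite{Kar18}, and adds the cases $\gamma=\tilde\gamma$ and $k=1$. Theorem~\ref{thm:dC} is Theorem~1.4 of~\cite{Kar18}, extended to $\gamma=1$ and to unbounded noise, with two hypotheses made explicit. First, the positivity of $f$ is taken to be locally uniform, as it is in Lemma~2.5 of~\cite{Kar18}, on which the proof there relies. Second, the recursion is an equality, as in the abstract of~\cite{Kar18}, although the theorem there is printed with a one-sided inequality. The remark ending Section~\ref{sec:disc} shows that two-sided inequalities suffice and that a one-sided inequality does not.

\section{Preliminary results}

Besides elementary It\^o calculus and martingale convergence, we use three textbook facts~\cite{Dur10,RY99}.
\begin{itemize}
\item \emph{L\'evy's zero-one law.} If $\Gamma\in\FF_\infty$, then $\PP(\Gamma|\FF_t)\to\one_\Gamma$ a.s. In continuous time we take the right-continuous version of $\PP(\Gamma|\FF_t)$.
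\item A Brownian motion, or a discrete martingale with uniformly bounded increments, tends to $-\infty$ with probability zero. (Stopped on exceeding any given level, it is bounded above, so it has a finite limit.)
\item \emph{Girsanov's theorem.} If $b$ is bounded and progressively measurable, then $B_t-B_1+\int_1^tb_u\dd u$ is an $(\FF_t)$-Brownian motion on $[1,s]$ under a measure equivalent to $\PP$.
\end{itemize}

The threshold enters only through the next two deterministic lemmas. Put
\[
q(x)=\frac{f(x)}{|x|}\quad\text{for }x\in(-\delta,0),\qquad q(x)=0\quad\text{otherwise},
\]
and note that $1-\gamma-\beta(k-1)=k(\tilde\gamma-\gamma)$. Under (C), $q$ is nonnegative and bounded.

\begin{lemma}\label{lem:N}
Assume {\rm(N)}. If $x_t\to0$ and $t^\beta x_t\to-\infty$ as $t\to\infty$ through the reals or the integers, then $t^{-\gamma}f(x_t)\ge\beta|x_t|/t$ for all large $t$.
\end{lemma}
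\begin{pf}
For large $t$ we have $x_t\in(-\delta,0)$, so
\[
t^{1-\gamma}q(x_t)\ge c\,t^{k(\tilde\gamma-\gamma)}\,|t^\beta x_t|^{k-1}.
\]
The right side tends to infinity unless $k=\gamma=1$, in which case it equals $c\ge1/2=\beta$.
\end{pf}

\begin{lemma}\label{lem:C}
Assume {\rm(C)}. There are $\alpha\in(0,\beta)$ and $t_0>1$ such that $t^{-\gamma}q(x)\le\alpha/(t+1)$ whenever $t\ge t_0$ and $|x|\le\delta t^{-\alpha}$.
\end{lemma}
\begin{pf}
If $|x|\le\delta t^{-\alpha}$, then
\[
(t+1)t^{-\gamma}q(x)\le(1+1/t)\,c\,\delta^{k-1}\,t^{1-\gamma-\alpha(k-1)}.
\]
When $\gamma>\tilde\gamma$, take $\alpha$ so close to $\beta$ that the last exponent is negative. When $k=\gamma=1$, take $\alpha\in(c,1/2)$. In both cases the right side has a limit smaller than $\alpha$.
\end{pf}

\section{Analysis of $\mathrm{d}L_t=t^{-\gamma}f(L_t)\dd t+t^{-\gamma}\dd B_t$}

\subsection{Analysis of $L_t$ when (N) holds}

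Set $Z_t=t^\beta L_t$. We first show that a path can converge to zero only by staying to the left of it, at a distance much larger than the remaining noise.

\begin{prop}\label{prop:c}
Almost surely on $\{L_t\to0\}$, we have $Z_t\to-\infty$.
\end{prop}
\begin{pf}
It is enough to prove this on
\[
\Gamma=\{L_t\to0,\text{ and }|L_t|<\delta\text{ for all }t\ge m\}
\]
for each integer $m\ge1$. The variable $S_t=t^\beta\int_t^\infty u^{-\gamma}\dd B_u$ is independent of $\FF_t$, and is centered Gaussian with variance $1/(2\beta)$. On $\Gamma$ the drift is nonnegative after time $m$, so integrating \eqref{eq:SDE} over $[t,\infty)$ gives $S_t\le-Z_t$ for $t\ge m$. Hence
\[
\PP(\Gamma|\FF_t)\le\Phi\bigl(-\sqrt{2\beta}\,Z_t\bigr),
\]
where $\Phi$ is the standard normal distribution function. By right-continuity, this holds a.s.\ for all $t\ge m$ at once. By L\'evy's law the left side tends to $1$ a.s.\ on $\Gamma$, and so $Z_t\to-\infty$ there.
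\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cN}]
Let $N_t=\int_1^tu^{-1/2}\dd B_u$. The product rule gives
\[
\mathrm{d}(Z_t-N_t)=t^\beta\Bigl(t^{-\gamma}f(L_t)+\frac{\beta L_t}{t}\Bigr)\dd t .
\]
Almost surely on $\{L_t\to0\}$ we have $Z_t\to-\infty$, so $Z_t-N_t$ is eventually nondecreasing by Lemma~\ref{lem:N}, and therefore $N_t\to-\infty$. This has probability zero, because $N_t$ is a Brownian motion evaluated at time $\log t$.
\end{pf}

\textbf{Remark.} Suppose in addition that $f$ has a positive lower bound outside every neighborhood of zero. Then $L_t$ is a nondecreasing process plus a convergent martingale, so it has a limit in $(-\infty,\infty]$. A finite limit requires $\int_1^\infty t^{-\gamma}f(L_t)\dd t<\infty$, and so must be zero. Thus $L_t\to\infty$ a.s., as shown for monomials in~\cite{Kar18}.

\subsection{Analysis of $L_t$ when (C) holds}

We need to start the process to the left of zero at a late time. The following lemma allows this. The change of measure in its proof is also the method of \cite[Proposition~5.1]{Kar18}.

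\begin{lemma}\label{lem:reach}
If $s>1$ and $J$ is a bounded interval of positive length, then $\PP(L_s\in J)>0$.
\end{lemma}
\begin{pf}
Choose $m$ with $J\subset(-m,m)$ and $\PP(|L_1|<m)>0$. Let $\tilde B$ be the Brownian motion given by Girsanov's theorem for $b_u=f(L_u)\one_{\{|L_u|\le m\}}$. Until it leaves $(-m,m)$, $L_t$ agrees with $L_1+\int_1^tu^{-\gamma}\dd\tilde B_u$. Under the new measure, the latter process is a Brownian motion started from $L_1$ and run with a deterministic clock. With positive probability it stays in $(-m,m)$ up to time $s$ and ends in $J$. The two measures are equivalent, so the lemma follows.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cC}]
Take a compact interval $J$ of positive length and $\eta>0$ such that $K=J+[-\eta,\eta]$ lies in $(-\delta,0)$. Let $\alpha$ and $t_0$ be as in Lemma~\ref{lem:C}. Since $2\alpha-2\gamma<-1$, we can fix $s\ge t_0$ with $\int_s^\infty u^{2\alpha-2\gamma}\dd u<\eta^2$. The event $A=\{L_s\in J\}$ has positive probability by Lemma~\ref{lem:reach}. For $t\ge s$ define
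\[
\rho_t=\exp\Bigl(\int_s^tu^{-\gamma}q(L_u)\dd u\Bigr),\qquad W_t=\rho_tL_t,\qquad
\tau=\inf\{t\ge s:|W_t-W_s|\ge\eta\}.
\]

Work on $A$, with $s\le t<\tau$. Then $W_t\in K$ and $\rho_t\ge1$, so $-\delta/\rho_t<L_t<0$. In particular $f(L_t)=-q(L_t)L_t$, and the drift cancels in the product rule:
\[
\mathrm{d}W_t=\rho_t\,t^{-\gamma}\dd B_t .
\]
Moreover $\rho_t\le t^\alpha$. Indeed, the locally Lipschitz function $\log(\rho_t/t^\alpha)$ is nonpositive at time $s$. Wherever it is positive we have $|L_t|\le\delta t^{-\alpha}$, so its a.e.\ derivative $t^{-\gamma}q(L_t)-\alpha/t$ is negative by Lemma~\ref{lem:C}. Hence it never becomes positive.

Chebyshev's inequality and the It\^o isometry now give
\[
\eta^2\,\PP(\tau<\infty\,|\,A)\le\sup_{t\ge s}\EE\bigl((W_{t\wedge\tau}-W_s)^2\,\big|\,A\bigr)
\le\int_s^\infty u^{2\alpha-2\gamma}\dd u<\eta^2 .
\]
So $A\cap\{\tau=\infty\}$ has positive probability. On this event $\rho_t\uparrow\infty$. Otherwise $L_t=W_t/\rho_t$ would stay in a compact subset of $(-\delta,0)$, where $q$ has a positive lower bound, and the integral defining $\rho_t$ would diverge because $\gamma\le1$. Therefore $|L_t|<\delta/\rho_t\to0$.
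\end{pf}

\section{The discrete model}\label{sec:disc}

\subsection{Analysis of $X_n$ when (N) holds}

We work under the hypotheses of Theorem~\ref{thm:dN}. Set
\[
Z_n=n^\beta X_n,\qquad S_n=n^\beta\sum_{j\ge n}j^{-\gamma}Y_{j+1}.
\]
The series converges a.s.\ and in $L^2$. The variable $S_n$ need not be Gaussian, but its exponential moments obey Gaussian bounds on both sides.

\begin{lemma}\label{lem:mgf}
If $\lambda>0$ and $n\ge(\lambda M)^2$, then
$e^{l\lambda^2/6}\le\EE(e^{\lambda S_n}|\FF_n)\le e^{M^2\lambda^2/\beta}$.
\end{lemma}
\begin{pf}
For $j\ge n$ put $u_j=\lambda n^\beta j^{-\gamma}$, so that $u_j\le\lambda n^{-1/2}\le1/M$. Comparison with an integral, together with $2\beta\le1$, gives $\lambda^2\le\sum_{j\ge n}u_j^2\le\lambda^2/\beta$. Since $1+x+x^2/3\le e^x\le1+x+x^2$ for $|x|\le1$, and $lu_j^2\le M^2u_j^2\le1$,
\[
e^{lu_j^2/6}\le1+\frac{lu_j^2}{3}\le\EE(e^{u_jY_{j+1}}|\FF_j)\le1+M^2u_j^2\le e^{M^2u_j^2}.
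\]
By successive conditioning, the partial sum $T_r=\sum_{j=n}^{r-1}u_jY_{j+1}$ satisfies
\[
\exp\Bigl(\frac l6\sum_{j=n}^{r-1}u_j^2\Bigr)\le\EE(e^{T_r}|\FF_n)\le e^{M^2\lambda^2/\beta}.
\]
Let $r\to\infty$. The upper bound passes to $\lambda S_n$ by Fatou's lemma. The lower bound does so by Jensen's inequality, because $T_r=\EE(\lambda S_n|\FF_r)$.
\end{pf}

\begin{prop}\label{prop:d}
Almost surely on $\{X_n\to0\}$, we have $Z_n\to-\infty$.
\end{prop}
\begin{pf}
Fix $m$ and let $\Gamma=\{X_n\to0,\text{ and }|X_n|<\delta\text{ for all }n\ge m\}$. Summing \eqref{eq:SAineq} gives $S_n\le-Z_n$ on $\Gamma$ for $n\ge m$. Fix $\lambda>0$, and split $\EE(e^{\lambda S_n}|\FF_n)$ over $\Gamma$ and $\Gamma^c$. For large $n$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:mgf}, applied to $\lambda$ and $2\lambda$, give
\[
e^{l\lambda^2/6}\le\EE(e^{\lambda S_n}|\FF_n)\le e^{-\lambda Z_n}+e^{2M^2\lambda^2/\beta}\,\PP(\Gamma^c|\FF_n)^{1/2}.
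\]
By L\'evy's law the last term tends to zero a.s.\ on $\Gamma$, so $\limsup Z_n\le-l\lambda/6$ there. Now let $\lambda\to\infty$ through the integers, and take the union over $m$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:dN}]
The martingale $N_n=\sum_{j<n}(j+1)^\beta j^{-\gamma}Y_{j+1}$ has increments bounded by $2M$. Since $0\le(n+1)^\beta-n^\beta\le\beta n^{\beta-1}$, inequality \eqref{eq:SAineq} gives, whenever $|X_n|<\delta$,
\[
(Z_{n+1}-N_{n+1})-(Z_n-N_n)\ge n^\beta\Bigl(n^{-\gamma}f(X_n)-\frac{\beta|X_n|}{n}\Bigr).
\]
Almost surely on $\{X_n\to0\}$ we have $Z_n\to-\infty$, so $Z_n-N_n$ is eventually nondecreasing by Lemma~\ref{lem:N}, and therefore $N_n\to-\infty$. This has probability zero.
\end{pf}

\subsection{Analysis of $X_n$ when (C) holds}

The integrating factor is now a product, and the hypothesis on $J$ takes the place of Lemma~\ref{lem:reach}.

\begin{pf}[Proof of Theorem \ref{thm:dC}]
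Take $\eta>0$ with $K=J+[-\eta,\eta]\subset(-\delta,0)$, and let $\alpha$ and $t_0$ be as in Lemma~\ref{lem:C}. Choose an integer $s\ge t_0$ for which $A=\{X_s\in J\}$ has positive probability, and so large that
\[
s^{-\gamma}\sup q\le\tfrac12,\qquad v:=4M^2\sum_{n\ge s}(n+1)^{2\alpha}n^{-2\gamma}<\eta^2 .
\]
Put $\rho_s=1$ and, for $n\ge s$,
\[
\rho_{n+1}=\frac{\rho_n}{1-n^{-\gamma}q(X_n)},\qquad W_n=\rho_nX_n,\qquad
\tau=\inf\{n\ge s:|W_n-W_s|\ge\eta\}.
\]
Thus $\rho_{n+1}$ is $\FF_n$-measurable and $\rho_n\le\rho_{n+1}\le2\rho_n$.

Work on $A$, with $s\le n<\tau$. Then $W_n\in K$, so $-\delta/\rho_n<X_n<0$, and \eqref{eq:SA} becomes
\[
W_{n+1}-W_n=\rho_{n+1}\,n^{-\gamma}Y_{n+1}.
\]
Moreover the bound $\rho_n\le2n^\alpha$, which holds at $n=s$, passes from $n$ to $n+1$. If $\rho_n\le n^\alpha$, this follows from $\rho_{n+1}\le2\rho_n$. Otherwise $|X_n|\le\delta n^{-\alpha}$, and Lemma~\ref{lem:C} and Bernoulli's inequality give
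\[
\frac{\rho_n}{\rho_{n+1}}\ge1-\frac{\alpha}{n+1}\ge\Bigl(\frac n{n+1}\Bigr)^{\alpha}.
\]

By Chebyshev's inequality and the orthogonality of martingale increments,
\[
\eta^2\,\PP(\tau<\infty\,|\,A)\le\sup_{n\ge s}\EE\bigl((W_{n\wedge\tau}-W_s)^2\,\big|\,A\bigr)\le v<\eta^2 .
\]
So $A\cap\{\tau=\infty\}$ has positive probability. On this event $\rho_n\uparrow\infty$. Otherwise $X_n=W_n/\rho_n$ would stay in a compact subset of $(-\delta,0)$, and $\log\rho_n\ge\sum_{j=s}^{n-1}j^{-\gamma}q(X_j)$ would diverge. Therefore $|X_n|<\delta/\rho_n\to0$.
\end{pf}

\textbf{Remark.} Theorem~\ref{thm:dC} remains true if \eqref{eq:SA} is weakened to
\[
f(X_n)\le D_n:=n^\gamma(X_{n+1}-X_n)-Y_{n+1}\le c|X_n|^k\qquad\text{whenever }X_n\in(-\delta,0).
\]
At those times, replace $q(X_n)$ in the proof by $\EE(D_n|\FF_n)/|X_n|$. This lies between $q(X_n)$ and $c|X_n|^{k-1}$, and the latter bound is all that Lemma~\ref{lem:C} uses. Also add the bounded martingale difference $D_n-\EE(D_n|\FF_n)$ to $Y_{n+1}$, which only changes $M$.

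A one-sided inequality is not enough. Take a solution of \eqref{eq:SA} as in Theorem~\ref{thm:dC}, with bounded noise and $f$ bounded near zero. Add to every step an independent kick, equal to $0$ or $1$ with probability $1/2$ each. The new process satisfies \eqref{eq:SAineq} and the hypothesis on $J$, but it receives infinitely many unit kicks and so a.s.\ does not tend to zero. Kicks equal to $0$ or $-1$ do the same for the reverse inequality.

\begin{thebibliography}{HLS80}

\bibitem[BD96]{BD96} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32:395--427, 1996.

\bibitem[Dur10]{Dur10} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, fourth edition, 2010.

\bibitem[Fre65]{Fre65} D.~A. Freedman. Bernard Friedman's urn. \emph{Ann. Math. Statist.}, 36:956--970, 1965.

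\bibitem[HLS80]{HLS80} B.~M. Hill, D.~Lane, and W.~Sudderth. A strong law for some generalized urn processes. \emph{Ann. Probab.}, 8:214--226, 1980.

\bibitem[Kar18]{Kar18} K.~Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.

\bibitem[Pem91]{Pem91} R.~Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.}, 113:235--243, 1991.

\bibitem[Ren10]{Ren10} H.~Renlund. Generalized P\'olya urns via stochastic approximation. arXiv:1002.3716, 2010.

\bibitem[RT23]{RT23} O.~Raimond and P.~Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

\bibitem[RY99]{RY99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\end{thebibliography}
\end{document}
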